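# Be Better Mixed than the Best Mixture: How Far Feedback Can Beat the Mixture Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for combining generative models are usually compared with the *mixture oracle*, which samples independently from the optimal mixture. For kernel scores such as KID and RKE, its regret after $T$ samples is of order $1/T$. We show that this benchmark can be beaten by polynomial factors, without discarding, editing or reweighting any sample. The gain comes from choosing later models to cancel the sampling noise of earlier ones.

We determine the best regret of any policy by a spectral formula that compares the variation between models with the total variation of their samples. The formula holds for bounded kernels under noise and leverage conditions, up to factors polynomial in the constant of these conditions and in logarithms of the horizon and of the size of the family. It is attained by *Mixture-Duel*, which is given the optimal mixture weights, the kernel mean of that mixture and two complexity bounds, but not the models' distributions. A second algorithm, *Mixture-Resolve*, applies to distance-type scores and needs only a distribution that dominates the weights. Its bound loses a polynomial factor in the domination constant and in the effective number of models.

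As an application, consider models that output a requested point of the $d$-dimensional torus plus noise whose density is bounded below and has Fourier decay $\beta>0$. For a Sobolev kernel of order $s>d/2$ and the uniform target, the optimal regret is $T^{-\min\{2,\,2(s+\beta)/(d+2\beta)\}}$ up to logarithms. This is always polynomially below the regret of the oracle.

## 1 Introduction

A user of generative models often has many samplers at hand: different architectures, different checkpoints, or a single network under different prompts. Rezaei, Farnia and Li (2025) showed that mixing such models can give a better evaluation score than using any one of them. They posed the following online problem. In each of $T$ rounds, select a model and add its output to a dataset, so that the final dataset has the best possible kernel score. Their Mixture-UCB-CAB algorithm comes within $O(\sqrt{m\log T/T})$ of the best mixture of $m$ models.

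The reference point for this problem is the mixture oracle, which knows the best weights and draws every sample independently from that mixture. Rezaei et al. treat it as a ceiling for online algorithms, and later work also compares against it (Dibaei Nia and Farnia, 2026). However, the score is computed on the realized dataset. If chance has produced too many samples of one kind, a policy can favor the models that produce them less often. The oracle never does this. On the other hand, every correcting sample is itself random and brings new noise. This leads to our question: *How good can the generated dataset be, if all we control is which model to call next?*

When the models are noisy, a schedule fixed in advance has regret of order at least $1/T$. We show that feedback can change the exponent, to any value in $(1,2]$, and we identify the quantity that decides it.

### 1.1 Cancelling Sampling Noise by Model Selection

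Let $\Sigma$ be the covariance of the kernel features under the optimal mixture, and let $B$ be the covariance of the models' mean features under the optimal weights. The first operator describes the noise. The second describes the directions in which the choice of model can push the dataset. Define

$$N(\lambda):=\operatorname{tr}\big[\Sigma(B+\lambda)^{-1}\big],\qquad V_T:=\sup_{T^{-2}\le\lambda\le1}\ \lambda\,\min\Big\{1,\frac{N(\lambda)}{T}\Big\}^2. \tag{1}$$

For the regular families of Section 4, we prove that $V_T$ is the optimal regret, up to powers of logarithms and of the regularity constant. The lower bound applies to policies that know every model. The upper bound is reached by an algorithm that learns about the models only from samples that it keeps.

Our contributions are as follows.

- We characterize the optimal regret for quadratic kernel scores and regular families of models, finite or infinite (Theorem 1).
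- We prove a lower bound for every fully informed policy, on the given instance rather than in the worst case (Theorem 2).
- We give Mixture-Duel, which matches this bound on regular families when told the optimal weights and the kernel mean of their mixture (Theorem 3).
- We give Mixture-Resolve, which needs neither of these for distance-type scores. It pays a polynomial factor in the effective number of models and in a domination constant (Theorem 4).
- We compute the exact exponents for noisy shifts on the torus, with Sobolev and with Gaussian kernels (Corollary 1).

## 2 Related Work

**Online Selection of Generative Models.** Hu, Leung and Farnia (2025) use bandits to select a single generator. Rezaei et al. (2025) introduce the mixture problem studied here, and Dibaei Nia and Farnia (2026) analyze a greedy rule for it. More generally, bandits with convex objectives are studied by Agrawal and Devanur (2014) and Berthet and Perchet (2017), and criteria based on the empirical distribution by Cassel, Mannor and Zeevi (2018). These works concentrate on the cost of learning good proportions. We study the sampling error that remains after that. Our rates depend on the instance, so they do not conflict with the worst-case $\Omega(\sqrt{m/T})$ bound for unknown arms.

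**Sampling Faster than Monte Carlo.** Kernel herding (Chen, Welling and Smola, 2010) corrects the running error by placing each point exactly. Its classical fast rate needs an interior condition that fails for infinite-dimensional Mercer kernels (Bach, Lacoste-Julien and Obozinski, 2012). Bach (2017) characterizes weighted quadrature through $\operatorname{tr}[\Sigma(\Sigma+\lambda)^{-1}]$, which is our $N(\lambda)$ for deterministic models. Thinning methods inspect random points and reject some of them (Dwivedi et al., 2019; Dwivedi and Mackey, 2021; Li, Dwivedi and Mackey, 2024; Smirnov and Vershynin, 2025; Ezeunala, Jha and Jiang, 2026). Our policies can neither place, weight nor reject a point.

**Feedback and Balancing.** Steering a running average toward a target goes back to Blackwell (1956), and Mannor and Perchet (2013) study when this can be done at a fast rate in finite games. We borrow three further ideas. Each stage corrects the noise of the previous one, as in Schalkwijk and Kailath (1966). Our first algorithm uses a biased coin in the spirit of Efron (1971) and Atkinson (1982). Our second re-solves a static program, as in revenue management (Jasin and Kumar, 2012).

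## 3 Preliminaries

### 3.1 Quadratic Scores and Regret

Let $\kappa(x,x')=\langle\phi_0(x),\phi_0(x')\rangle$ be a kernel with $\kappa(x,x)\le1$, where $\phi_0$ maps into a separable Hilbert space $\mathcal H$. Write $Pg$ for $\int g\,dP$. As in Rezaei et al. (2025), the loss is

$$L(P):=\mathbb E_{X,X'\stackrel{\rm iid}{\sim}P}[\kappa(X,X')]+Pf=\|P\phi_0\|^2+Pf,$$

with $f$ bounded. Up to additive constants, this covers the squared maximum mean discrepancy (MMD), the kernel inception distance (KID) and the inverse mode count of the Rényi kernel entropy (RKE).

The models form a family $(P_\theta)_{\theta\in\Theta}$. The index set may be finite, or it may be a space of prompts. All maps are assumed measurable. A mixture is a distribution $\alpha$ on $\Theta$, and $P_\alpha:=\int P_\theta\,d\alpha(\theta)$. Except in Theorem 4, $\alpha$ denotes a minimizer of $L(P_\alpha)$, which we assume exists.

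In round $t$, a policy chooses $\theta_t$ from the past observations and receives $x_t\sim P_{\theta_t}$. For $T\ge2$ and $\hat P^{(T)}:=T^{-1}\sum_t\delta_{x_t}$, its regret is

$$R_T:=\mathbb E\,L(\hat P^{(T)})-L(P_\alpha).$$

Let $R_T^*$ be the infimum of $R_T$ over all policies, including those that know every $P_\theta$. The letter $c$ denotes absolute constants that may change between occurrences.

### 3.2 Regret as the Size of a Controlled Random Walk

Put $\phi:=\phi_0-P_\alpha\phi_0$, $\mu_\theta:=P_\theta\phi$ and $S_T:=\sum_{t\le T}\phi(x_t)$. The operators in (1) are

$$B:=\int\mu_\theta\otimes\mu_\theta\,d\alpha(\theta),\qquad \Sigma:=P_\alpha[\phi\otimes\phi].$$

We have $\|\phi\|\le2$, $B\preceq\Sigma$ and $\operatorname{tr}\Sigma\le1$.

**Lemma 1.** *Every policy has $R_T\ge T^{-2}\,\mathbb E\|S_T\|^2$. Equality holds if the policy chooses only among models that were drawn from $\alpha$.*

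*Proof.* Let $g:=2\langle P_\alpha\phi_0,\phi_0\rangle+f$. Then $L(P)-L(P_\alpha)=\|P\phi\|^2+Pg-P_\alpha g$. Optimality of $\alpha$ gives $P_\theta g-P_\alpha g\ge0$ for every $\theta$. This difference has $\alpha$-mean zero, so it vanishes $\alpha$-almost everywhere. Now set $P=\hat P^{(T)}$ and take expectations. ∎

In particular, the mixture oracle has regret exactly $\operatorname{tr}\Sigma/T$.

## 4 The Optimal Regret under Feedback

For $\lambda>0$, let $A_\lambda:=(B+\lambda)^{-1}$ and $\|y\|_\lambda^2:=\langle y,A_\lambda y\rangle$. Then $N(\lambda)$ is the mean of $\|\phi(X)\|_\lambda^2$ under $P_\alpha$. We also use

$$K(\lambda):=1+\sup_\theta\|\mu_\theta\|_\lambda^2,\qquad \Gamma(\lambda):=\big\|A_\lambda^{1/2}\Sigma A_\lambda^{1/2}\big\|,$$

$$D(\lambda):=\sup_x\|\phi(x)\|_\lambda^2+K(\lambda)\big(1+\Gamma(\lambda)\big).$$

We call $K$ the effective number of models. For a finite family it is at most $1+1/\min_i\alpha_i$. The quantity $\Gamma$ is the worst noise-to-signal ratio over directions, and $D\ge N$ is a worst-case version of $N$. All four functions are continuous and nonincreasing, because $(\lambda/\lambda')A_\lambda\preceq A_{\lambda'}\preceq A_\lambda$ for $\lambda\le\lambda'$.

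**Definition.** Let $\rho\ge1$ and $0<a\le1$. The family is *$(\rho,a)$-regular at horizon $T$* if the following hold.

- **(R1) Every model is noisy.** For each $\theta$ there are $p_\theta\in(0,1]$ and a distribution $\nu_\theta$ with $p_\theta\nu_\theta\le P_\theta$, such that $W_\theta:=p_\theta\operatorname{Cov}_{\nu_\theta}(\phi)$ satisfies $\Sigma/\rho\preceq W_\theta\preceq\rho\Sigma$.
- **(R2) Leverage is spread evenly.** $D(\lambda)\le\rho N(\lambda)$ for $T^{-2}\le\lambda\le1$.
- **(R3) Noise outweighs any single model.** $K(\lambda)\le\rho N(\lambda)^{1-a}$ for $T^{-2}\le\lambda\le1$.

Condition (R1) holds if each model's feature covariance is within a factor $\rho$ of $\Sigma$. It also holds if $P_\theta\ge P_\alpha/\rho$ for all $\theta$.

If $P_\theta\le\rho P_\alpha$ for all $\theta$, then Cauchy–Schwarz gives $K\le\rho(1+\Gamma)$ and hence $K^2\le\rho D$. In that case (R2) implies (R3) with $a=1/2$. Thus, for models with bounded likelihood ratios, (R2) is the only condition to check.

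Under (R1), we have $\operatorname{Cov}_{P_\theta}(\phi)\succeq W_\theta$. Therefore every policy that chooses its models without looking at the samples has

$$R_T\ge\frac{\operatorname{tr}\Sigma}{\rho T}. \tag{2}$$

Our main result says what is possible with feedback. Let $M$ be the size of a smallest $(1/T)$-net of $\{\mu_\theta\}$ in $\mathcal H$, chosen within that set, and assume $M<\infty$. For $m$ models, $M\le m$.

**Theorem 1.** *If the family is $(\rho,a)$-regular at horizon $T$, then*

$$\frac{V_T}{(c\rho\log(3M))^{c/a}}\ \le\ R_T^*\ \le\ c\rho^2(\log T)^6\,V_T .$$

For example, if $N(\lambda)\asymp\lambda^{-p}$ with $0<p\le1$, then $V_T\asymp T^{-\min\{2,1/p\}}$. The oracle's rate corresponds to the extreme case $p=1$.

The intuition is as follows. The last $t$ rounds create noise of $\lambda$-norm about $\sqrt{tN(\lambda)}$. In the same rounds, the choice of models can move the sum against that noise by about $t$ in $\lambda$-norm. So the noise of the last $N(\lambda)$ rounds arrives too late to be corrected at resolution $\lambda$. It leaves a squared error of about $\lambda N(\lambda)^2$ in $S_T$.

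The lower half of Theorem 1 follows from the next result, which does not require (R2) or (R3).

**Theorem 2.** *Assume (R1) and put $\ell_M:=\log(3M)$. Then $R_T^*\ge\operatorname{tr}\Sigma/(\rho T^2)$. Moreover, for every $\lambda\in[T^{-2},1]$ with $N(\lambda)^2\ge144\rho^3\ell_M^2K(\lambda)D(\lambda)$,*

$$R_T^*\ \ge\ \frac{\lambda N(\lambda)}{1152\,\rho^6\ell_M\,T^2}\ \min\Big\{T,\frac{N(\lambda)^2}{D(\lambda)}\Big\}.$$

The proofs are in Appendices A.1 and A.4.

## 5 Online Noise Cancellation with Unknown Models

We present two algorithms. Neither guarantee assumes regularity. Both are stated in terms of

$$U_T:=\sup_{T^{-2}\le\lambda\le1}\ \lambda\,\min\Big\{1,\frac{D(\lambda)}T\Big\}^2,$$

which is at most $\rho^2V_T$ under (R2). We write $\ell:=10\log(2T)$, and $c_0$ is a sufficiently large absolute constant.

Exact values of $K$ and $D$ are not needed. In the algorithms and their guarantees, they may be replaced by any continuous nonincreasing bounds $\bar K\ge K$ and $\bar D\ge\sup_x\|\phi(x)\|_\lambda^2+\bar K(1+\Gamma)$.

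### 5.1 Mixture-Duel

A *duel* draws two models from $\alpha$ and takes one batch from each. It then takes a third batch from one of the two, favoring the model that appears to reduce the current imbalance. All three batches enter the dataset.

Duels are grouped into blocks of geometrically decreasing length. Each block gives up the part of the imbalance that is too fine for it to correct, and cancels most of the rest.

> **Algorithm 1: Mixture-Duel**
>
> **Input:** $T$, a sampler for $\alpha$, the kernel mean $P_\alpha\phi_0$, and the functions $K,D$.
>
> Set $n\leftarrow T$, $y\leftarrow0$ and $\Lambda:=24c_0^2\ell^2$. While $n\ge\Lambda D(1)$:
>
> 1. Let $\lambda$ be the smallest number in $[T^{-2},1]$ with $\Lambda D(\lambda)\le n$. Set $m:=\lceil c_0\ell K(\lambda)\rceil$ and $b:=\lfloor n/(6m)\rfloor$.
> 2. For $i\le m$, draw $\theta_i,\theta_i'\sim\alpha$ independently and generate $b$ samples from each. Let $z_i,z_i'$ be the two batch means of $\phi$, and let $d_i:=(z_i-z_i')/2$.
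> 3. Set $\hat B:=\frac1m\sum_id_i\otimes d_i$, $\hat A:=(\hat B+\lambda)^{-1}$ and $u_i:=\langle d_i,\hat Ay\rangle/(bm)$. Let $\bar u_i$ be $u_i$ clipped to $[-1,1]$.
> 4. For each $i$, select $\theta_i$ with probability $(1-\bar u_i)/2$ and $\theta_i'$ otherwise. Generate $b$ more samples from the selected model.
> 5. Let $Y$ be the sum of $\phi$ over the $3bm$ new samples. Set $y\leftarrow y-\lambda\hat Ay+Y$ and $n\leftarrow n-3bm$.
>
> Draw the last $n$ samples from $P_\alpha$.

Every step uses only inner products among observed features and the given kernel mean, so the feature map need not be computed.

**Theorem 3.** *For every family of models, Mixture-Duel has regret $R_T\le c(\log T)^6\,U_T$.*

Together with the lower bound, this shows that on regular families full knowledge of the models is worth at most powers of logarithms and of $\rho$.

The main difficulty is to show that clipping does not occur. A bound on $\|y\|_\lambda$ alone would lose a factor $\sqrt K$ in $u_i$, and would give a worse exponent in Section 6. We show instead that $y$ is small in every fixed direction. Each block uses fresh models, so its directions $\hat Ad_i$ are independent of $y$. The proof is in Appendix A.2.

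### 5.2 Mixture-Resolve

We now remove the knowledge of $\alpha$. Consider distance-type losses

$$L(P)=\|P\phi_0-q\|^2,\qquad q\in\mathcal H\text{ known}. \tag{3}$$

KID is the case where $q$ is the kernel mean of the reference data. The RKE loss is the case $q=0$.

The algorithm solves a convex quadratic program over mixture weights, as Mixture-UCB-CAB does. The difference is that the program scores the *whole dataset after the next block*, including the samples already collected.

> **Algorithm 2: Mixture-Resolve**
>
> **Input:** $T$, the loss (3), a distribution $\pi$ on $\Theta$, and numbers $\gamma\in(0,1]$ and $K_*\ge1$.
>
> 1. Set $m:=\lceil c_0\gamma^{-2}K_*^2\ell\rceil$ and $b:=\lfloor T/(200K_*m)\rfloor$. If $b=0$, draw all samples from $P_\pi$ and stop.
> 2. Draw $\theta_1,\dots,\theta_m\sim\pi$ independently. Generate $b$ samples from each, and call their empirical distributions $\hat P_1,\dots,\hat P_m$. Set $t\leftarrow mb$.
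> 3. While $t<T$, put $n:=\lceil(T-t)/2\rceil$ and find a probability vector $w$ minimizing
> $$L\Big(\frac{t\,\hat P^{(t)}+n\sum_iw_i\hat P_i}{t+n}\Big).$$
> Generate $n$ independent samples from $\sum_iw_iP_{\theta_i}$, and set $t\leftarrow t+n$.

**Theorem 4.** *Let $L$ have the form (3). Let $\alpha$ be any mixture with $\alpha\le\pi/\gamma$, not necessarily optimal, and define $K$ and $U_T$ from this $\alpha$. If $K_*\ge K(T^{-2})$, then Mixture-Resolve satisfies*

$$\sqrt{\mathbb E\,L(\hat P^{(T)})}\ \le\ \sqrt{L(P_\alpha)}+c\,\gamma^{-2}K_*^4(\log T)^3\sqrt{U_T}.$$

Suppose that the reference distribution equals $P_\alpha$, and that $K_*$ and $1/\gamma$ are polylogarithmic in $T$. Then this bound matches Theorem 3 up to logarithms, with no oracle. The proof is in Appendix A.3.

## 6 Explicit Rates for Noisy Prompts

We consider a simple model of a generator that follows its prompt imperfectly. Prompts and samples lie in the torus $(\mathbb R/2\pi\mathbb Z)^d$. The model $P_\theta$ outputs $\theta+Z$, where $Z$ has a density bounded below by a positive constant. Write

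$$\psi_\omega:=\mathbb Ee^{i\omega\cdot Z},\qquad \kappa(x,x')=\sum_{\omega\in\mathbb Z^d}\kappa_\omega e^{i\omega\cdot(x-x')}.$$

The loss is the squared MMD to a reference $Q=P_\alpha$, where $\alpha$ has a density bounded above and below by positive constants. For uniform $\alpha$, this is the diversity loss $\mathbb E\kappa(X,X')$ up to an additive constant. Implicit constants may depend on everything except $T$, and $\tilde\Theta$ hides powers of $\log T$.

**Corollary 1.** *In both cases below, the mixture oracle has regret $\Theta(1/T)$, and every policy without feedback has regret $\Omega(1/T)$.*

*(a) Suppose $\kappa_\omega\asymp|\omega|^{-2s}$ and $|\psi_\omega|\asymp|\omega|^{-\beta}$ for $\omega\ne0$, where $s>d/2$ and $\beta>0$. Then*

$$R_T^*=\tilde\Theta\Big(T^{-\min\{2,\ 2(s+\beta)/(d+2\beta)\}}\Big),$$

*and Mixture-Duel attains this rate.*

*(b) Suppose $\kappa_\omega\propto e^{-h^2|\omega|^2/2}$, which is the periodic Gaussian kernel of bandwidth $h$, and $Z\sim\mathcal N(0,\sigma^2I)$ modulo $2\pi$. Then*

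$$R_T^*=T^{-\min\{2,\ 1+h^2/(2\sigma^2)\}+o(1)}.$$

*Both algorithms attain this rate. Mixture-Resolve does so without knowing $\alpha$, and uses only polylogarithmically many models.*

Noise as in (a) exists for every $\beta>0$: take the Gaussian scale mixture with $\psi_\omega=(1+|\omega|^2)^{-\beta/2}$. As $\beta\to\infty$, the exponent tends to the Monte Carlo value $1$. As $\beta\to0$, it tends to the classical quadrature exponent $2s/d$, capped at $2$.

Both cases have a phase transition. Once $s\ge d+\beta$ in (a), or $h\ge\sqrt2\,\sigma$ in (b), the accumulated error of $T$ noisy samples can be held within a factor $T^{o(1)}$ of the error of one sample. The proof is in Appendix A.5.

## 7 Conclusion and Limitations

Finding the best mixture does not settle the online selection problem, since the choice of models can also cancel sampling noise. For regular families, formula (1) measures this gain, and it can be obtained without wasting samples.

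A polynomial gain requires the models to vary in the directions where the noise lies. If $\Sigma$ keeps a fixed amount of variance outside the closed span of the model means, then $V_T\asymp1/T$. One should expect this for a handful of models and a high-dimensional embedding.

Our algorithms need the horizon and complexity bounds. Their outputs are dependent, and the improvement concerns the dataset as a whole rather than individual samples. We have not optimized constants or logarithms, and we report no experiments. We do not know whether the rate in Corollary 1(a) can be reached for all $s$ and $\beta$ when $\alpha$ is unknown, or what replaces (1) for irregular families.

## A Appendix

Write $|v|_\lambda^2:=\langle v,(B+\lambda)v\rangle$, so that $|\langle v,y\rangle|\le|v|_\lambda\|y\|_\lambda$. As $\lambda$ grows, $|\cdot|_\lambda$ increases and $\|\cdot\|_\lambda$ decreases. Put $\delta:=e^{-\ell}=(2T)^{-10}$.

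Besides the scalar inequalities of Hoeffding and Bernstein, we use two published results.

**(P)** (Pinelis, 1994.) A sum of $n$ independent centered vectors of norm at most $r$ in a separable Hilbert space has norm at most $r\sqrt{2n\ell}$, with probability at least $1-2\delta$.

**(O)** (Oliveira, 2010.) If $z_1,\dots,z_n$ are i.i.d. with $\|z_1\|\le r$ and $\|\mathbb E z_1\otimes z_1\|\le1$, then for $0<u\le1$,

$$\mathbb P\Big(\Big\|\frac1n\sum_iz_i\otimes z_i-\mathbb Ez_1\otimes z_1\Big\|>u\Big)\le(2n)^2e^{-nu^2/(24r^2)}.$$

This bound does not involve the dimension, so it extends to $\mathcal H$ by finite-dimensional projection.

We also need a fact about the block schedules. Let $\Lambda\ge1$ and $n\le T$. If $n\ge\Lambda D(1)$, let $\lambda(n)$ be the smallest $\lambda\in[T^{-2},1]$ with $\Lambda D(\lambda)\le n$. Then

$$n\sqrt{\lambda(n)}\le\Lambda T\sqrt{U_T}\ \ \text{ if }n\ge\Lambda D(1),\qquad n\le\Lambda T\sqrt{U_T}\ \ \text{ otherwise}. \tag{4}$$

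Indeed, $T\sqrt{U_T}\ge\sqrt\lambda\min\{T,D(\lambda)\}$ for every $\lambda\in[T^{-2},1]$. Taking $\lambda=1$ gives the second claim, and also $T\sqrt{U_T}\ge1$. For the first claim, either $\lambda(n)=T^{-2}$, or $\Lambda D(\lambda(n))=n$ by continuity.

### A.1 Proof of Theorem 2

Fix a policy. By Lemma 1 it suffices to bound $\mathbb E\|S_T\|^2$ from below. The conditional variance of the last sample gives $\mathbb E\|S_T\|^2\ge\operatorname{tr}\Sigma/\rho$, which is the first claim.

For the second claim, fix $\lambda$ and omit it from $A,N,K,\Gamma,D$. Set

$$n:=\min\Big\{T,\Big\lfloor\frac{N^2}{144\rho^3\ell_MD}\Big\rfloor\Big\}\ge1,$$

and let $I$ consist of the last $n$ rounds.

Generate $x_t$ as follows. Toss a coin $\chi_t\in\{0,1\}$ with mean $p_{\theta_t}$. If $\chi_t=1$, draw from $\nu_{\theta_t}$, and otherwise draw from the normalized remainder of $P_{\theta_t}$. Define

$$\zeta_t:=\chi_t\big(\phi(x_t)-\nu_{\theta_t}\phi\big),\qquad G:=\sum_{t\in I}\zeta_t,\qquad G_{<t}:=\sum_{t'\in I,\ t'<t}\zeta_{t'}.$$

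Given the past and $\theta_t$, the vector $\zeta_t$ has mean zero, and both $\zeta_t\otimes\zeta_t$ and $\zeta_t\otimes\phi(x_t)$ have mean $W_{\theta_t}$. Hence

$$\mathbb E\langle AG,S_T\rangle=\sum_{t\in I}\mathbb E\Big[\operatorname{tr}(AW_{\theta_t})+\langle AG_{<t},\mu_{\theta_t}\rangle\Big]\ge\sum_{t\in I}\Big(\frac N\rho-\mathbb E\sup_\theta|\langle AG_{<t},\mu_\theta\rangle|\Big). \tag{5}$$

For fixed $\theta$, the process $\langle AG_{<t},\mu_\theta\rangle$ is a martingale. Its increments are bounded by $2\sqrt{KD}$, and each has conditional variance at most

$$\rho\langle\mu_\theta,A\Sigma A\mu_\theta\rangle\le\rho K\Gamma\le\rho D.$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, its moment generating function at $u$ is at most $\exp(u^2n\rho D)$ whenever $|u|\le1/(2\sqrt{KD})$. The expected maximum of its absolute value over the net is therefore at most $\ell_M/u+un\rho D$ for each such $u>0$. Optimizing gives the bound $2\sqrt{n\rho D\ell_M}+2\ell_M\sqrt{KD}$.

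Because $\lambda\ge T^{-2}$, every $\mu_\theta$ is within $\lambda$-distance $1$ of the net. Passing to all $\theta$ thus adds at most $\mathbb E\|G_{<t}\|_\lambda\le\sqrt{n\rho N}$. Altogether,

$$\mathbb E\sup_\theta|\langle AG_{<t},\mu_\theta\rangle|\le3\sqrt{n\rho D\ell_M}+2\ell_M\sqrt{KD}\le\frac N{2\rho},$$

by the choice of $n$ and the hypothesis on $\lambda$. So the right side of (5) is at least $nN/(2\rho)$.

On the other hand, $\mathbb E\|AG\|^2\le n\rho\operatorname{tr}(A\Sigma A)\le n\rho N/\lambda$. Cauchy–Schwarz gives

$$\mathbb E\|S_T\|^2\ge\frac{n\lambda N}{4\rho^3}.$$

Finally, $n\ge\min\{T,N^2/D\}/(288\rho^3\ell_M)$. ∎

### A.2 Proof of Theorem 3

We first analyze one block, with parameters $n,\lambda,m,b$ and incoming vector $y$. The parameters are deterministic.

For the analysis, generate the batch of step 4 in advance from *both* $\theta_i$ and $\theta_i'$. Call the two batch means $\tilde z_i$ and $\tilde z_i'$. The algorithm sees only one of them. We refer to the $4m$ batch means as the *data* of the block. The data are independent of all earlier blocks. Put $\varepsilon:=1/400$.

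**Lemma 2.** *There are an event $\mathcal E$ and an operator $F$, both determined by the data, and a random vector $\eta$, such that $\mathbb P(\mathcal E)\ge1-10T\delta$ and the following hold.*

*(a) If no $u_i$ is clipped, the outgoing vector is $Fy+\eta$.*

*(b) On $\mathcal E$, we have $\hat A\preceq4A_\lambda$, $\ |\hat Ad_i|_\lambda\le8\sqrt K$ for all $i$, and $|\langle v,Fw\rangle|\le\frac14|v|_\lambda\|w\|_\lambda$ for all $v,w$.*

*(c) We have $\mathbb P(\mathcal E,\ \|\eta\|_\lambda>\varepsilon n)\le4\delta$. For every fixed $v$,*

$$\mathbb P\big(\mathcal E,\ |\langle v,\eta\rangle|>\varepsilon n|v|_\lambda/\sqrt K\big)\le4\delta .$$

*Proof.* Define

$$\tilde d_i:=\frac{\tilde z_i-\tilde z_i'}2,\qquad e_i:=d_i-\tilde d_i,\qquad g_i:=z_i+z_i'+\frac{\tilde z_i+\tilde z_i'}2 .$$

Let $s_i=1$ if $\theta_i$ is selected, and $s_i=-1$ otherwise. Then $Y=b\sum_i(g_i+s_i\tilde d_i)$. Given the data and the past, the $s_i$ are independent with means $-\bar u_i$. Set

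$$\eta:=b\sum_ig_i+b\sum_i(s_i+\bar u_i)\tilde d_i,\qquad Fw:=\frac1m\sum_ie_i\langle d_i,\hat Aw\rangle .$$

Without clipping, $b\sum_i\bar u_i\tilde d_i=\hat B\hat Ay-Fy$. Since $y-\lambda\hat Ay=\hat B\hat Ay$, part (a) follows.

*The event $\mathcal E$.* The choice of parameters gives

$$b\ge c_0\ell D/K\ge c_0(1+\Gamma),\qquad n/12\le bm\le n/6,\qquad D\le T. \tag{6}$$

By (P), conditionally on its model, each batch mean has $\lambda$-norm at most $\sqrt K+2\sqrt{2D\ell/b}\le2\sqrt K$ with probability at least $1-2\delta$. Call pair $i$ *good* if this holds for all four of its means. A pair is bad with probability at most $8\delta$.

A batch mean has expectation zero and covariance

$$B+\frac{\Sigma-B}b\preceq\Big(1+\frac1{c_0}\Big)(B+\lambda).$$

The covariance of $d_i$ is half of this. The covariance of $e_i$ is $(\Sigma-B)/b\preceq(B+\lambda)/c_0$.

Apply (O) with $u=1/256$ to $A_\lambda^{1/2}d_i$ and to $A_\lambda^{1/2}e_i$, each multiplied by the indicator that pair $i$ is good. These vectors have squared norm at most $16K$. Since $m\ge c_0\ell K$, each application fails with probability at most $\delta$ when $c_0$ is large. The indicator can only decrease the second-moment operators. For $A_\lambda^{1/2}d_i$, it does so by at most $8\delta D\le1/256$ in norm.

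Let $\mathcal E$ be the event that all pairs are good and both applications succeed. Its probability is at least $1-(8m+2)\delta$. On $\mathcal E$,

$$\hat B+\lambda\succeq\frac{B+\lambda}4,\qquad \hat B\preceq B+\lambda,\qquad \frac1m\sum_ie_i\otimes e_i\preceq\frac{B+\lambda}{64}. \tag{7}$$

*Part (b).* The first inequality in (7) gives $\hat A\preceq4A_\lambda$ and

$$|\hat Ad_i|_\lambda^2\le4\langle d_i,\hat Ad_i\rangle\le16\|d_i\|_\lambda^2\le64K.$$

By Cauchy–Schwarz and the third inequality,

$$|\langle v,Fw\rangle|\le\tfrac18|v|_\lambda\langle\hat Aw,\hat B\hat Aw\rangle^{1/2}\le\tfrac18|v|_\lambda\langle w,\hat Aw\rangle^{1/2}\le\tfrac14|v|_\lambda\|w\|_\lambda .$$

*Part (c).* Take $|v|_\lambda=1$. Let $g_i^\circ$ be $g_i$ times the indicator that pair $i$ is good, so that $g_i^\circ=g_i$ on $\mathcal E$. These vectors are i.i.d., with $\|g_i^\circ\|_\lambda\le6\sqrt K$ and $\mathbb E\langle v,g_i^\circ\rangle^2\le\mathbb E\langle v,g_i\rangle^2\le18$. Since $\mathbb Eg_i=0$, Cauchy–Schwarz gives $\|\mathbb Eg_i^\circ\|_\lambda\le\sqrt{18\cdot8\delta}\le1/m$.

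By Bernstein's inequality, with probability at least $1-2\delta$,

$$\Big|\sum_i\langle v,g_i^\circ\rangle\Big|\le c\big(\sqrt{m\ell}+\ell\sqrt K\big)\le c\sqrt{m\ell}.$$

On $\mathcal E$, (7) gives $\sum_i\langle v,\tilde d_i\rangle^2\le3m$. Conditionally on the data and the past, Hoeffding's inequality then bounds $|\sum_i(s_i+\bar u_i)\langle v,\tilde d_i\rangle|$ by $\sqrt{6m\ell}$, with probability at least $1-2\delta$.

Hence, on $\mathcal E$ and outside an event of probability $4\delta$,

$$|\langle v,\eta\rangle|\le cb\sqrt{m\ell}\le\frac{cn}{\sqrt{c_0K}} .$$

Applying (P) to the same two sums gives $\|\eta\|_\lambda\le cb\sqrt{Km\ell}\le cn/\sqrt{c_0}$, with the same failure probability. The constants $c$ do not depend on $c_0$, so a large $c_0$ proves (c). ∎

We now prove Theorem 3. Index the blocks by $j=1,\dots,J$. Let $y_j$ be the outgoing vector of block $j$, with $y_0=0$, and let $n_{J+1}$ be the number of final samples. If $J=0$, the theorem follows from (4) and $\|S_T\|\le2T$.

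By (6), $n_j/2\le n_{j+1}\le3n_j/4$. Therefore $J\le c\ell$, the $\lambda_j$ are nondecreasing, and the $K_j:=K(\lambda_j)$ are nonincreasing.

Let $\mathcal G_j$ be the event that, in every block $j'\le j$, the event $\mathcal E_{j'}$ holds, $\|\eta_{j'}\|_{\lambda_{j'}}\le\varepsilon n_{j'}$, and nothing is clipped. On $\mathcal G_j$, Lemma 2 gives $\|y_j\|_{\lambda_j}\le\frac14\|y_{j-1}\|_{\lambda_j}+\varepsilon n_j$. By induction,

$$\|y_j\|_{\lambda_j}\le2\varepsilon n_j. \tag{8}$$

Next we claim that, for every fixed $v$,

$$\mathbb P\Big(\mathcal G_j,\ |\langle v,y_j\rangle|>\frac{2\varepsilon n_j|v|_{\lambda_j}}{\sqrt{K_j}}\Big)\le4j\delta. \tag{9}$$

For $j=1$ this follows from Lemma 2(c). For $j>1$, on $\mathcal G_j$ we have

$$\langle v,y_j\rangle=\langle F_j^*v,y_{j-1}\rangle+\langle v,\eta_j\rangle .$$

The vector $F_j^*v$ is independent of the earlier blocks, so the induction hypothesis applies to it. On $\mathcal E_j$ it satisfies $|F_j^*v|_{\lambda_{j-1}}\le|F_j^*v|_{\lambda_j}\le|v|_{\lambda_j}/4$. Since $n_{j-1}\le2n_j$ and $K_{j-1}\ge K_j$, the first term is at most $\varepsilon n_j|v|_{\lambda_j}/\sqrt{K_j}$ in absolute value, outside an event of probability $4(j-1)\delta$. Lemma 2(c) bounds the second term, which proves (9).

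We can now rule out clipping. In block 1, all $u_i$ vanish. In block $j>1$, the vector $\hat Ad_i$ is independent of the earlier blocks, so we may apply (9) at index $j-1$ to it. On $\mathcal G_{j-1}\cap\mathcal E_j$, outside an event of probability $4j\delta$,

$$|u_i|\le\frac{2\varepsilon n_{j-1}\cdot8\sqrt{K_j}}{\sqrt{K_{j-1}}\ b_jm_j}\le384\varepsilon<1.$$

A union bound over pairs and blocks gives $\mathbb P(\mathcal G_J^c)\le cT^3\delta$.

By step 5 of the algorithm, $S_T$ equals $y_J+\sum_j\lambda_j\hat A_jy_{j-1}$ plus the contribution of the final $n_{J+1}$ samples. On $\mathcal G_J$, Lemma 2(b) and (8) give

$$\|\lambda_j\hat A_jy_{j-1}\|^2\le\lambda_j\langle y_{j-1},\hat A_jy_{j-1}\rangle\le4\lambda_j\|y_{j-1}\|_{\lambda_j}^2\le\lambda_jn_j^2 .$$

Also $\|y_J\|\le\sqrt2\,\|y_J\|_{\lambda_J}\le n_{J+1}$, because $\|B+\lambda_J\|\le2$. By (4),

$$\|S_T\|\le\sum_jn_j\sqrt{\lambda_j}+3n_{J+1}\le c\ell^3\,T\sqrt{U_T}.$$

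Outside $\mathcal G_J$ we use $\|S_T\|\le2T$. This contributes at most $cT^5\delta\le cT^2U_T$ to $\mathbb E\|S_T\|^2$. Every model used was drawn from $\alpha$, so Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 4

Put $\Lambda:=c_1\gamma^{-2}K_*^4\ell^2$, where the absolute constant $c_1$ is large compared with $c_0$. Put $r:=1/(8\sqrt{K_*})$ and $\Delta:=P_\alpha\phi_0-q$. Then

$$\sqrt{L(\hat P^{(T)})}=\|S_T/T+\Delta\|\le\|\Delta\|+2,\qquad \|\Delta\|=\sqrt{L(P_\alpha)}.$$

If $T<4\Lambda D(1)$, then $\Lambda\sqrt{U_T}\ge1/4$ and the theorem is immediate. So assume $T\ge4\Lambda D(1)$, which implies $b\ge1$.

*Step 1: the sampled models can push in every direction.* Write $\mu_i:=\mu_{\theta_i}$ and $p_i:=\frac{d\alpha}{d\pi}(\theta_i)\le1/\gamma$. The variables $p_i$, $p_i\mu_i$ and $p_i\mu_i\otimes\mu_i$ have means $1$, $0$ and $B$.

Apply (P) to all three, after multiplying each $\mu_i$ by $A_{T^{-2}}^{1/2}$. For the third, use the Hilbert–Schmidt norm. By the choice of $m$, the following holds with probability at least $1-6\delta$. For all $v$ and all $\lambda\ge T^{-2}$, the moments $m_k:=\frac1m\sum_ip_i\langle v,\mu_i\rangle^k$ satisfy

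$$\tfrac12\le m_0\le\tfrac32,\qquad |m_1|\le\frac{|v|_\lambda}{4\sqrt{K_*}},\qquad m_2\ge\langle v,Bv\rangle-\tfrac12|v|_\lambda^2=\tfrac12|v|_\lambda^2-\lambda\|v\|^2 .$$

Fix $v\ne0$. Let $a_i:=\langle v,\mu_i\rangle$, $\bar a:=\max_ia_i$ and $H:=\sqrt{K_*}\,|v|_\lambda\ge|a_i|$. Averaging the inequalities $p_i(\bar a-a_i)(a_i+H)\ge0$ gives

$$\bar a\,(m_1+Hm_0)\ge m_2+Hm_1\ge\tfrac14|v|_\lambda^2-\lambda\|v\|^2 .$$

We have $H/4\le m_1+Hm_0\le2H$ and $H\ge\sqrt\lambda\|v\|$. Therefore

$$\max_i\langle v,\mu_i\rangle\ge r|v|_\lambda-4\sqrt\lambda\,\|v\|. \tag{10}$$

*Step 2: each large block's error can be cancelled by the next block.* Let $n_0:=mb$, and let $n_1\ge\dots\ge n_J=1$ be the later block lengths. Then $n_1\ge T/4$, $J\le c\ell$, and $n_j\le3n_{j+1}$ for $1\le j<J$. Call block $j\ge1$ *large* if $n_j\ge\Lambda D(1)$, and in that case set $\lambda_j:=\lambda(n_j)$ as in (4). Block 1 is large.

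Let $\hat\mu_i:=\hat P_i\phi$ and $\mathcal C:=\operatorname{conv}\{\hat\mu_1,\dots,\hat\mu_m\}$. Let $Y_j$ be the sum of $\phi$ over block $j$, and let $w^{(j)}$ be the weights used there. Define

$$y_0:=Y_0,\qquad y_j:=Y_j-n_j\sum_iw_i^{(j)}\hat\mu_i\quad(j\ge1).$$

For a large block, both $b$ and $n_j$ are at least $\frac{c_1}{800c_0}K_*\ell D(\lambda_j)$. Apply (P) to the initial batches, and to each large block conditionally on its past. With probability at least $1-cT^2\delta$, for all large $j$ and all $i$,

$$\|\hat\mu_i-\mu_i\|_{\lambda_j}\le\frac r{12},\qquad\Big\|Y_j-n_j\sum_iw_i^{(j)}\mu_i\Big\|_{\lambda_j}\le\frac{rn_j}{12}.$$

We work on this event and that of Step 1. For large $j$ we get $\|y_j\|_{\lambda_j}\le rn_j/6\le rn_{j+1}/2$. We also get $\|y_0\|_{\lambda_1}\le2\sqrt{K_*}\,n_0\le rn_1/2$.

By (10), $\max_i\langle v,\hat\mu_i\rangle\ge\frac r2|v|_{\lambda_j}-4\sqrt{\lambda_j}\|v\|$ for every $v$. So every $z$ with $\|z\|_{\lambda_j}\le r/2$ satisfies

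$$\operatorname{dist}(z,\mathcal C)=\sup_{\|v\|\le1}\Big(\langle v,z\rangle-\max_i\langle v,\hat\mu_i\rangle\Big)\le4\sqrt{\lambda_j}.$$

Apply this to $z=-y_j/n_{j+1}$ for large $j$, and to $z=-y_0/n_1$ with $\lambda_1$. For the remaining blocks, use the trivial bound $\operatorname{dist}(-y_j,n_{j+1}\mathcal C)\le6n_j$. In every case, (4) gives

$$\operatorname{dist}(-y_j,\,n_{j+1}\mathcal C)\le6\Lambda T\sqrt{U_T},\qquad 0\le j<J. \tag{11}$$

*Step 3: summing the errors.* Let $\xi_j:=\sum_{j'\le j}(Y_{j'}+n_{j'}\Delta)-y_j$, so that $\xi_0=n_0\Delta$. By the definition of the quadratic program,

$$\|\xi_{j+1}\|=\min_{z\in\mathcal C}\|\xi_j+y_j+n_{j+1}(z+\Delta)\|\le\|\xi_j\|+n_{j+1}\|\Delta\|+\operatorname{dist}(-y_j,n_{j+1}\mathcal C).$$

Since $S_T+T\Delta=\xi_J+y_J$ and $\|y_J\|\le4$, (11) yields

$$\sqrt{L(\hat P^{(T)})}\le\|\Delta\|+c\ell\Lambda\sqrt{U_T}.$$

On the failure event the left side is at most $\|\Delta\|+2$, and that event has probability at most $cT^2\delta\le cU_T$. Minkowski's inequality finishes the proof. ∎

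### A.4 Proof of Theorem 1

The upper bound follows from Theorem 3 and $U_T\le\rho^2V_T$. For the lower bound, fix $\lambda\in[T^{-2},1]$.

Suppose first that $N(\lambda)^a\ge144\rho^5\ell_M^2$. By (R2) and (R3), $KD\le\rho^2N^{2-a}$, so the hypothesis of Theorem 2 holds. Since $N^2/D\ge N/\rho$, that theorem gives

$$R_T^*\ge\frac{\lambda\min\{1,N(\lambda)/T\}^2}{1152\rho^7\ell_M}.$$

Otherwise, $\lambda\min\{1,N(\lambda)/T\}^2\le(144\rho^5\ell_M^2)^{2/a}\,T^{-2}$. We have $\operatorname{tr}\Sigma\ge N(1)\ge D(1)/\rho\ge1/\rho$, so the first part of Theorem 2 gives $T^{-2}\le\rho^2R_T^*$.

Taking the supremum over $\lambda$ proves the theorem. ∎

### A.5 Proof of Corollary 1

The density of $P_\theta$ is bounded below and that of $P_\alpha$ is bounded above. Hence (R1) holds with a constant $\rho$. The claims about the oracle and about policies without feedback follow from Lemma 1 and (2). In both cases $\phi_0$ is Hölder continuous, so $M$ is at most polynomial in $T$.

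It suffices to estimate $N,K,\Gamma,D$ for uniform $\alpha$. Indeed, changing a density by a bounded factor changes every variance by a bounded factor, so $B$ and $\Sigma$ change by bounded factors in the operator order. Recentering changes $\sup_x\|\phi(x)\|_\lambda$ and $\sup_\theta\|\mu_\theta\|_\lambda$ by a factor of at most $2$.

For uniform $\alpha$, the operators $\Sigma$ and $B$ are diagonal in the Fourier basis. Their eigenvalues are $\kappa_\omega$ and $\kappa_\omega|\psi_\omega|^2$ for $\omega\ne0$. Thus

$$N(\lambda)=\sum_{\omega\ne0}\frac{\kappa_\omega}{\kappa_\omega|\psi_\omega|^2+\lambda},\qquad K(\lambda)=1+\sum_{\omega\ne0}\frac{\kappa_\omega|\psi_\omega|^2}{\kappa_\omega|\psi_\omega|^2+\lambda}.$$

Moreover, $\|\phi(x)\|_\lambda^2=N(\lambda)$ for every $x$, and $\Gamma(\lambda)$ is the largest term of the first sum.

*(a)* Write $\lambda=\Omega^{-2(s+\beta)}$ with $\Omega\ge1$. Splitting the sums at $|\omega|=\Omega$ and using $s>d/2$ gives

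$$K\asymp\Omega^d,\qquad\Gamma\asymp\Omega^{2\beta},\qquad N\asymp D\asymp\Omega^{d+2\beta}.$$

So the family is regular with constant $\rho$ and $a=2\beta/(d+2\beta)$. Furthermore,

$$V_T\asymp\sup_{1\le\Omega\le T^{1/(s+\beta)}}\min\big\{\Omega^{-2(s+\beta)},\ \Omega^{2(d+\beta-s)}T^{-2}\big\}.$$

If $s\ge d+\beta$, the supremum is $T^{-2}$, attained at $\Omega=1$. Otherwise it is attained at $\Omega=T^{1/(d+2\beta)}$, which lies in the allowed range, and it equals $T^{-2(s+\beta)/(d+2\beta)}$. Now apply Theorems 1 and 3.

*(b)* Put $\tau:=h^2/(2\sigma^2)$ and $x_\omega:=e^{\sigma^2|\omega|^2}$, and write $\lambda=X^{-1-\tau}$ with $X\ge1$. The terms of $N$ are of order $\min\{x_\omega,\ X(X/x_\omega)^\tau\}$. The terms of $K$ are of order $\min\{1,(X/x_\omega)^{1+\tau}\}$. Therefore

$$K\lesssim\log^{d/2}(eX),\qquad Xe^{-O(1+\sqrt{\log X})}\lesssim N\lesssim X\log^{d/2}(eX).$$

For the lower bound on $N$, take the last nonzero $\omega$ on a coordinate axis with $x_\omega\le X$. If there is none, then $X$ is bounded and $N\ge N(1)\gtrsim1$.

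Since $\Gamma\le N$ and $N\gtrsim1$, we have $D\lesssim KN$. The family is therefore regular with $a=1$ and $\rho\lesssim\log^{d/2}T$. Finally,

$$V_T=T^{o(1)}\sup_{1\le X\le T^{2/(1+\tau)}}\min\big\{X^{-1-\tau},\ X^{1-\tau}T^{-2}\big\}=T^{-\min\{2,\,1+\tau\}+o(1)}.$$

Theorems 1 and 3 give the rate and the claim for Mixture-Duel. For Mixture-Resolve, apply Theorem 4 with uniform $\pi$, constant $\gamma$, $K_*\asymp\log^{d/2}T$ and $L(P_\alpha)=0$. ∎
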